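\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PL}{\mathbb{P}_{\texttt{L}}}

\begin{document}

\begin{center}
{\Large\textbf{An Elementary Proof of Unbiasedness and Finite Variance for\\[2pt]
Gradient Estimates in Conditional Stochastic Optimization}}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the gradient estimator of Alvarez and Jasra \cite{aj} for conditional stochastic optimization (CSO), which pools a random number of independent Markov chains. We give a short, self-contained proof that it is unbiased and of finite variance, under the original assumptions. The proof sums one inequality that holds for any two samples, whether or not they come from the same chain. It needs no Poisson equation, martingale inequality or quoted error bound for Markov chain averages. We also correct the normalization at the first level of the estimator, and show by an example that a correction is necessary.
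\end{abstract}

\section{Introduction}

Let $(Z,X)$ be a random element of $\mathsf{Z}\times\mathsf{X}$, and write $\pi$ for the law of $Z$ and $\nu_z$ for the law of $X$ given $Z=z$. For $\Xi\subseteq\mathbb{R}^k$ and measurable functions $g:\mathsf{Z}\times\mathsf{X}\times\Xi\to\mathbb{R}^k$ and $f:\mathsf{Z}\times\mathbb{R}^k\to\mathbb{R}$, the CSO problem (e.g.~\cite{hu}) is to minimize
$$
F(\xi):=\E\left[f\left(Z,\E[g(Z,X,\xi)|Z]\right)\right]
$$
over $\xi\in\Xi$. When one can differentiate under the expectations, $\nabla F(\xi)=\E[H(Z,\xi)]$ with
$$
H(z,\xi):=\nu_z(\nabla g(z,\cdot,\xi))^{\top}\,\nabla f\big(z,\nu_z(g(z,\cdot,\xi))\big).
$$
Here $\mu(\varphi)=\int\varphi\,d\mu$, and $\nabla$ acts on the last argument. As $H$ is non-linear in $\nu_z$, replacing $\nu_z$ by an empirical measure usually creates a bias.

Such a bias can be removed by randomizing the accuracy of the approximation, as in \cite{mcleish,rhee}; see also \cite{vihola}. This was done for functions of expectations in \cite{blanchet}, and for CSO with exact sampling in \cite{goda}. Alvarez and Jasra \cite{aj} treat the case where $\nu_z$ is accessible only by Markov chain Monte Carlo (MCMC), pooling independent runs in the manner of \cite{jly}. Their theoretical result \cite[Proposition 2.1]{aj} states that the resulting estimator of $H$ is unbiased and has a finite second moment.

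The proof in \cite{aj}, which is the only one we know of, has four stages. It quotes an $L_r$ error bound for a single chain, which is obtained from the Poisson equation. It combines the chains by Minkowski's inequality, splits the non-linear error entry by entry into four terms, and applies a quoted criterion for randomized estimators. Related truncated estimators, for a plain expectation and a single chain, are analyzed in \cite{bez,dorfman,godichon}. For instance, \cite[Lemma 1]{bez} obtains the single-chain bound from a pseudo-spectral gap and a coupling.

Our observation is that no single-chain error bound is needed. If the chains are run side by side and one conditions on their common past, then any two samples decorrelate geometrically in the difference of their time indices. Summing this inequality bounds the error of the pooled measure directly. One Lipschitz estimate and a telescoping sum then finish the proof. The ingredients are classical: Doeblin's contraction argument (see \cite[Chapter 16]{mt}), the expansion of a mean square error over pairs of samples (e.g.~\cite{rudolf}), and the single-term calculation of \cite{rhee}. The plan of deducing the result from a mean square error of order $2^{-l}$ at level $l$ is that of \cite{aj,jly}. Our contribution is the shorter route, in which every step is proved and no outside result is invoked.

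Section \ref{sec:approach} defines the estimator and states the result. Section \ref{sec:example} explains the correction at the first level by means of an example. The whole proof is in Appendix \ref{app:proof}.

\section{Approach}\label{sec:approach}

\subsection{Markovian Stochastic Approximation}

The estimator $\widehat H$ below is meant for recursions of the form
$$
\xi_n=\xi_{n-1}-\gamma_n\widehat H(Z_n,\xi_{n-1}),
$$
where $(Z_n)$ is a Markov chain with invariant law $\pi$ and $(\gamma_n)$ are step sizes; see \cite{amp}. Like the result of \cite{aj}, ours concerns a single evaluation of $\widehat H$. Since both arguments are random in the recursion, we bound the second moment uniformly in $(z,\xi)$.

\subsection{Unbiased Estimate of $H(Z,\xi)$}

Fix $(z,\xi)$. Let $M_z$ be a Markov kernel on $\mathsf{X}$ with $\nu_zM_z=\nu_z$. For $p\in\mathbb{N}=\{1,2,\dots\}$, let $(X_n^p)_{n\geq0}$ be independent Markov chains with kernel $M_z$ and an arbitrary initial law $\eta_z$. Set $N_0=0$ and $N_l=2^l$ for $l\in\mathbb{N}$. Level $l$ pools $N_l+l$ samples from the first $l$ chains:
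\begin{equation}\label{eq:pool}
\nu_z^{N_{1:l}}:=\frac{1}{D_l}\sum_{p=1}^{l}\ \sum_{n=0}^{N_p-N_{p-1}}\delta_{X_n^p},
\qquad N_l\leq D_l\leq N_l+l.
\end{equation}
The measure in \cite{aj} is the case $D_l=N_l$, while $D_l=N_l+l$ gives a probability measure. We allow any deterministic $D_l$ in this range. Put $H_0:=0$ and, for $l\in\mathbb{N}$,
$$
H_l:=\nu_z^{N_{1:l}}(\nabla g(z,\cdot,\xi))^{\top}\,\nabla f\big(z,\nu_z^{N_{1:l}}(g(z,\cdot,\xi))\big).
$$
Given a positive probability mass function $\PL$ on $\mathbb{N}$, the estimator is computed in three steps.
\begin{enumerate}
\item Draw $L$ from $\PL$, independently of the chains.
\item For $p=1,\dots,L$, simulate chain $p$ up to time $N_p-N_{p-1}$.
\item Output
\begin{equation}\label{eq:est}
\widehat H(z,\xi):=\frac{H_L-H_{L-1}}{\PL(L)}.
\end{equation}
\end{enumerate}
With $D_l=N_l$ this is the estimator of \cite{aj}, up to one correction. As printed there, the sum over the three samples of the first chain is divided by $3$ when $L=1$, but by $2$ in the term subtracted when $L=2$. These divisors must agree for the levels to telescope, and Section \ref{sec:example} shows that the printed version can be biased. Our result covers either common value.

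\subsection{Theory}

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product. Matrices and matrix--vector pairs are identified with the vectors of their entries.

\begin{itemize}
\item[(\textbf{A1})] There are $\varepsilon\in(0,1)$, $c<\infty$ and a probability measure $\kappa$ on $\mathsf{X}$ such that, for all $(z,x,\xi)\in\mathsf{Z}\times\mathsf{X}\times\Xi$ and $u,u'\in\mathbb{R}^k$:
\begin{enumerate}
\item $M_z(x,\cdot)\geq\varepsilon\kappa(\cdot)$;
\item $\|(\nabla g(z,x,\xi),g(z,x,\xi))\|\leq c$ and $\|\nabla f(z,u)\|\leq c$;
\item $\|\nabla f(z,u)-\nabla f(z,u')\|\leq c\|u-u'\|$.
\end{enumerate}
\end{itemize}
This is assumption (A1) of \cite{aj}, written with norms in place of entries and with $z'=z$ in its third part.

\begin{prop}\label{prop:main}
Suppose that (A1) holds and that
$$
S:=\sum_{l=1}^{\infty}\frac{2^{-l}}{\PL(l)}<\infty,
$$
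as is the case when $\PL(l)\propto2^{-\beta l}$ with $\beta\in(0,1)$. There is a $C<\infty$, depending only on $(c,\varepsilon)$, such that for all $(z,\xi)\in\mathsf{Z}\times\Xi$
$$
\E[\widehat H(z,\xi)]=H(z,\xi)
\qquad\text{and}\qquad
\E\big[\|\widehat H(z,\xi)\|^2\big]\leq CS.
$$
\end{prop}

Because the bound is uniform, conditioning on $Z$ also gives $\E[(\widehat H(Z,\xi)^{(i)})^2]\leq CS$ for a random $Z$ and every coordinate $i$. Thus Proposition \ref{prop:main} contains both assertions of \cite[Proposition 2.1]{aj}, for the whole range of $\beta$. It also covers $\PL(l)\propto(l+a)\log^2(l+a)\,2^{-l}$ with $a\geq1$, a truncation of which is used in the experiments of \cite{aj}.

\section{Example}\label{sec:example}

We show that the correction at the first level cannot be omitted. This section is not used in the proof of Proposition \ref{prop:main}.

Take $D_l=N_l$, and let $H_1'$ be $H_1$ recomputed with $D_1=3$. The estimator exactly as printed in \cite{aj} is
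$$
\widetilde H(z,\xi)=\widehat H(z,\xi)+\frac{\mathbf{1}_{\{L=1\}}}{\PL(1)}\,(H_1'-H_1).
$$
By (A1), $H_1$ and $H_1'$ have norm at most $2c^2$. Proposition \ref{prop:main} therefore shows that $\widetilde H$ also has a uniformly bounded second moment, and that
$$
\E[\widetilde H(z,\xi)]=H(z,\xi)+\E[H_1'-H_1].
$$
Now let $k=1$, $\Xi=(0,1)$, $f(z,u)=u$ and $g(z,x,\xi)=\xi$. Let $M_z(x,\cdot)$, $\nu_z$, $\eta_z$ and $\kappa$ all be the standard Gaussian law on $\mathsf{X}=\mathbb{R}$. Then (A1) holds, $H=H_1'=1$ and $H_1=3/2$, so
$$
\E[\widetilde H(z,\xi)]=\tfrac12\neq H(z,\xi).
$$
Hence the variance assertion of \cite{aj} holds as printed, while the unbiasedness assertion requires the two divisors to agree.

\appendix

\section{Proof of Proposition \ref{prop:main}}\label{app:proof}

\begin{proof}
Fix $(z,\xi)$ and write $M,\nu,\nu_l,H,\widehat H$ for $M_z,\nu_z,\nu_z^{N_{1:l}},H(z,\xi),\widehat H(z,\xi)$. The constant $C$ may change between appearances but depends only on $(c,\varepsilon)$. Let
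$$
\varphi(x):=(\nabla g(z,x,\xi),g(z,x,\xi)),\qquad \psi:=\varphi-\nu(\varphi),
$$
so that $\|\varphi\|\leq c$ and $\|\psi\|\leq2c$ everywhere.

\medskip\noindent\emph{Two samples.}
The kernel $Q:=M-\varepsilon\kappa$ is non-negative and has mass $1-\varepsilon$. If a finite signed measure $\mu$ has $\mu(\mathsf{X})=0$, then $\mu M=\mu Q$, and this measure again has mass zero. Since $\nu M=\nu$, it follows that for all $x$ and $n\geq0$
$$
\|M^n\psi(x)\|=\|(\delta_x-\nu)M^n\varphi\|=\|(\delta_x-\nu)Q^n\varphi\|\leq2c(1-\varepsilon)^n.
$$
Take $m\leq n$ and any $p,q$, equal or not. Conditioning on all the chains up to time $m$, and using their independence and the Markov property, gives
\begin{equation}\label{eq:pair}
\E\langle\psi(X_m^p),\psi(X_n^q)\rangle
=\E\langle\psi(X_m^p),M^{n-m}\psi(X_m^q)\rangle
\leq4c^2(1-\varepsilon)^{|n-m|}.
\end{equation}
By symmetry, the final bound also holds when $m>n$.

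\medskip\noindent\emph{One level.}
Expand $\|\nu_l(\psi)\|^2$ using \eqref{eq:pool} and apply \eqref{eq:pair} to every term. At the cost of a factor $2$ we may keep only $p\leq q$. The bound in \eqref{eq:pair} sums over $n$ to at most $8c^2/\varepsilon$, and chain $p$ supplies at most $2^{p+1}$ values of $m$. As $D_l\geq2^l$,
$$
\E\|\nu_l(\psi)\|^2\leq\frac{2}{4^{l}}\sum_{q=1}^{l}\sum_{p=1}^{q}2^{p+1}\,\frac{8c^2}{\varepsilon}\leq C2^{-l}.
$$
Also,
$$
\nu_l(\varphi)-\nu(\varphi)=\nu_l(\psi)+(\nu_l(\mathsf{X})-1)\,\nu(\varphi),
\qquad 0\leq\nu_l(\mathsf{X})-1\leq l2^{-l}\leq1.
$$
Both $\nu_l(\varphi)$ and $\nu(\varphi)$ lie in the closed ball of radius $2c$ about the origin. On that ball $(A,u)\mapsto A^{\top}\nabla f(z,u)$ is a product of bounded Lipschitz maps, and so is Lipschitz, with constant $c+2c^2$. It sends these two points to $H_l$ and $H$. Therefore
\begin{equation}\label{eq:mse}
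\E\|H_l-H\|^2\leq C\,(2^{-l}+l^24^{-l})\leq C2^{-l}.
\end{equation}
This holds for $l=0$ too, because $\|H\|\leq c^2$.

\medskip\noindent\emph{The random level.}
By \eqref{eq:mse}, $\E\|H_l-H_{l-1}\|^2\leq C2^{-l}$ for all $l\geq1$. Since $L$ is independent of the chains,
$$
\E\|\widehat H\|^2=\sum_{l=1}^{\infty}\frac{\E\|H_l-H_{l-1}\|^2}{\PL(l)}\leq CS.
$$
In particular $\widehat H$ is integrable, so its mean can be summed over the events $\{L=l\}$. With \eqref{eq:mse} this gives
\[
\E[\widehat H]=\sum_{l=1}^{\infty}\E[H_l-H_{l-1}]=\lim_{l\to\infty}\E[H_l]=H.\qedhere
\]
\end{proof}

\end{document}
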